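# Instance-Optimal Offline Reinforcement Learning by Annealing Pessimism

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning in finite-horizon tabular MDPs, with trajectories from an arbitrary unknown behavior policy $\mu$. Yin and Wang (2021) asked how instance optimality should be defined in this setting, and whether one algorithm can achieve it on all instances. We propose a definition and give such an algorithm.

Our benchmark $\mathfrak R_n(M,\mu)$ is the largest Bayes regret from $n$ episodes over priors that are statistically close to the MDP $M$ at every state-action pair and preserve its optimal value on average. It is at most the classical local minimax risk. Up to a constant and lower-order terms, it is also at most the intrinsic bound of pessimistic value iteration. It can be polynomially smaller than either.

From $n$ times a polylogarithmic number of episodes, our polynomial-time algorithm has regret

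$$
O\Big(\mathfrak R_n(M,\mu)+\sum_{h,s,a}d_h^{\pi^\star}(s,a)\min\Big\{1,\frac1{n\,d_h^\mu(s,a)}\Big\}\Big)
$$

on every instance with returns in $[0,1]$. No coverage, gap or variance assumption is needed, and there is no instance-dependent burn-in. We also show that the second term cannot be dropped, that every fixed amount of pessimism is polynomially suboptimal, and that the two-point benchmark used previously is unattainable.

## 1 Introduction

An offline learner must choose a policy from logged trajectories, without further interaction. The usual remedy for poor coverage is pessimism: subtract a confidence width from every estimate before planning. For tabular MDPs this gives the optimal worst-case rates. Yin and Wang (2021) proved a finer guarantee. From $N$ episodes, their Adaptive Pessimistic Value Iteration (APVI) has regret whose leading term is, up to logarithms, the *intrinsic bound*

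$$
\sum_{h,s,a}d_h^{\pi^\star}(s,a)\sqrt{\frac{\operatorname{Var}(r_h+V^\star_{h+1}\mid s,a)}{N\,d_h^\mu(s,a)}}.\tag{1}
$$

They left open whether (1) is optimal on every instance, what instance optimality should mean, and whether a single algorithm can attain it.

Neither obvious candidate is satisfactory. The bound (1) charges for all noise along the optimal policy, including noise that averages out or affects no decision. The classical local minimax risk avoids that charge, but it misses the benefit of pessimism. It is large whenever a poorly covered action *might* be good, even if that action is bad and can safely be ignored. We look for a benchmark below both, and for an algorithm that reaches it.

### 1.1 Our contribution

- **A benchmark.** We define the value-neutral local risk $\mathfrak R_n$ and compare it with both candidates (Definition 2.1 and Proposition 2.2).
- **One algorithm for all instances.** Algorithm 1 lowers its pessimism step by step and accepts a new policy only when every validation fold prefers it. Its regret is bounded by an explicit complexity $\Phi_n$, the best trade-off between the price of pessimism and the maximization bias (Theorem 4.1).
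- **A matching lower bound at every instance.** Up to a universal constant and a lower-order term, $\Phi_n$ is at most $\mathfrak R_n$ (Theorem 4.2).
- **Limits.** Fixed pessimism, including APVI, loses a polynomial factor (Proposition 3.1). Three natural strengthenings of the main result are impossible (Proposition 5.1).

The same algorithm is therefore locally minimax optimal and satisfies (1), the worst-case optimal rate and a gap-dependent fast rate. Optimality here allows a polylogarithmic factor in the sample size and the lower-order term shown in the abstract.

### 1.2 Related work

Pessimistic value iteration was analyzed by Jin et al. (2021), Rashidinejad et al. (2021) and Xie et al. (2021). Li et al. (2024) obtained the minimax rate without burn-in. Instance-dependent upper bounds include (1) and the gap-dependent bounds of Wang et al. (2022). Li, Ma and Srebro (2022) proved minimax optimality over classes of linear contextual bandits defined by coverage norms. Krishnamurthy et al. (2023) and, online, Narang et al. (2024) exploit the fact that differences between policies can be easier to estimate than their values.

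Xiao et al. (2021) showed that no algorithm competes, instance by instance, with the best minimax algorithm for that instance. A positive result thus needs a different comparison, such as a local one. Local minimax theory has been developed for treatment rules (Hirano and Porter, 2009) and for estimating optimal values (Khamaru et al., 2021). Yang and Yuan (2026) study it for linear stochastic optimization under Gaussian sampling, through Jensen gaps of the kind that also appear here. We know of no earlier finite-sample local optimality theorem for policy learning with unknown transitions and arbitrary coverage.

Yin and Wang (2021, Theorem 4.3) state a two-point lower bound equal to (1) divided by $\sqrt{H/\bar d_m}$, where $\bar d_m$ is the smallest positive behavior occupancy. As a bound on policy regret it cannot hold at every instance: with one action per state, the regret is zero while (1) can be positive. Its proof treats $v^{\hat\pi}$ as the same number under both hypotheses, which is the appropriate reduction for estimating $v^\star$.

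We borrow several tools. The direction of our lower-bound perturbation comes from Yin and Wang. We also use a penalized halting state (Kidambi et al., 2020), monotone Bernstein penalties (Zhang et al., 2021), two-fold subsampling (Li et al., 2024), total-variance arguments (Azar et al., 2013) and offset Rademacher localization (Liang et al., 2015). Our selection rule is in the spirit of Lepski (1990) and of safe policy improvement (Thomas et al., 2015).

## 2 Preliminaries

**Episodic MDPs.** There are $S$ states, at most $A$ actions per state, horizon $H$ and a fixed initial state $s_1$. A random initial state is handled by prepending a step with one action. Write $x=(h,s,a)$. Playing $x$ produces an outcome $(r,s')\sim P_x$. The next state may be terminal, with value zero, and it is terminal when $h=H$.

Rewards are nonnegative, and their sum along any possible path from any state is at most $1$. If rewards lie in $[0,1]$ at each step, divide them by $H$.

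**Values.** Policies are Markov, and minima and maxima over policies range over deterministic ones. We use the usual $V^\star$, $Q^\star$, $v^\pi$ and $v^\star$, and write $\operatorname{Reg}(\pi)=v^\star-v^\pi$. The probability that $\pi$ plays $x$ is $d^\pi(x)$. We write $Pg$ and $\operatorname{sd}_P(g)$ for the mean and standard deviation of $g$ under $P$, and set

$$
f_x=r+V^\star_{h+1}(s'),\qquad \sigma_x=\operatorname{sd}_{P_x}(f_x).
$$

**Offline data.** The learner sees $N$ independent episodes of an unknown policy $\mu$, about which nothing is assumed. Fix $\delta\in(0,1/2]$ and let $\iota=\log(NHSA/\delta)$. For a reference sample size $1\le n\le N$, define

$$
n_x=n\,d^\mu(x),\qquad q_x=\min\{1,1/n_x\},\qquad
\eta_n=\min_\pi\Big\{\operatorname{Reg}(\pi)+\sum_xd^\pi(x)q_x\Big\}.
$$

The quantity $\eta_n$ is our lower-order term. If $C^\star=\max_xd^{\pi^\star}(x)/d^\mu(x)$, then $\eta_n\le HSC^\star/n$. The letter $C$ denotes universal constants, and $\widetilde O$ hides powers of $\iota$.

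### 2.1 Benchmarks for instance optimality

A *failure* is an outcome that pays $-1$ and ends the episode. Let $\mathcal N_n$ be the set of MDPs $M'$ on the same states and actions that satisfy the reward conditions above, except that they may also fail, and for which

$$
\operatorname{Hel}^2(P'_x,P_x):=1-\int\sqrt{dP'_x\,dP_x}\le q_x\qquad\text{for all }x.
$$

This is the scale at which $n_x$ samples cannot reliably distinguish $P'_x$ from $P_x$. Failures represent rare bad outcomes that the data may have missed. They only change the scale of the problem: adding $1$ to the last reward and halving all rewards restores our normalization.

**Definition 2.1.** A finitely supported prior $\nu$ on $\mathcal N_n$ is *value-neutral* if $\mathbb E_{M'\sim\nu}\,v^\star(M')=v^\star(M)$. The *value-neutral local risk* is

$$
\mathfrak R_n(M,\mu)=\sup_{\nu\text{ value-neutral}}\ \inf_{\hat\pi}\ \mathbb E_{M'\sim\nu}\,\mathbb E\big[v^\star(M')-v^{\hat\pi}(M')\big].
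$$

The infimum is over all algorithms that know $M$, $\mu$ and $\nu$ and observe $n$ episodes of $\mu$ in $M'$.

**Proposition 2.2.**

1. If some algorithm using $n$ episodes has expected regret at most $g(v^\star(M'))$ on every $M'\in\mathcal N_n$, with $g$ concave, then $\mathfrak R_n\le g(v^\star(M))$. In particular, $\mathfrak R_n$ is at most the classical local minimax risk
$$\mathfrak M_n=\inf_{\hat\pi}\sup_{M'\in\mathcal N_n}\mathbb E\big[v^\star(M')-v^{\hat\pi}(M')\big].$$
2. For every deterministic $\pi$,
$$\mathfrak R_n\le C\Big(\operatorname{Reg}(\pi)+\sum_xd^\pi(x)\big(\sigma_x\sqrt{q_x}+\iota^2q_x\big)\Big).$$

Part 1 is Jensen's inequality, and it explains the definition. A constant $g$ is a minimax regret guarantee. The function $g(v)=v-v_0$ is a guarantee to earn at least $v_0$, which is what pessimism provides. An algorithm that matches $\mathfrak R_n$ competes with both kinds of guarantee and every mixture of them, even when the competitor is designed for the neighborhood of $M$. Part 2 is proved in Appendix D.

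## 3 A warm-up case study: fixed pessimism

Let $\Delta=N^{-1/4}/8$. Each example has one decision, between a safe action and a risky action.

**Example 1.** The safe action pays $1/2-\Delta$. The risky action moves to one of $\lceil\sqrt N\rceil$ states uniformly at random, and each of those states pays a Bernoulli$(1/2)$ reward. The behavior policy is uniform.

**Example 2.** The safe action pays $1/2$. The risky action pays a Bernoulli$(1/2-\Delta)$ reward, and $\mu$ takes it with probability $N^{-1/2}$.

Unreachable states can be added so that $S$, $A$ and $H$ agree in the two examples.

**Proposition 3.1.** Consider value iteration with penalty $c\,\operatorname{sd}_{\hat P_x}(r+\hat V)/\sqrt{N_x}+c'/N_x$, where $N_x$ is the visit count. Let $c\ge0$ and $0\le c'\le\operatorname{polylog}N$ be chosen before seeing the data. With probability $\Omega(1)$, its regret is $\Omega(N^{-1/4})$ on Example 1 if $c\ge1$, and on Example 2 if $c\le1$. Moreover:

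| | Example 1 | Example 2 |
|---|---|---|
| Intrinsic bound (1) | $\Omega(N^{-1/4})$ | $0$ |
| Local minimax risk $\mathfrak M_n$ | $\widetilde O(N^{-1/2})$ | $\Omega(N^{-1/4})$ |
| $\mathfrak R_n+\eta_n$ | $\widetilde O(N^{-1/2})$ | $\widetilde O(N^{-1})$ |

Here $n$ is $N$ divided by a polylogarithmic factor, as in (2) below.

In Example 1, the errors at different states average out while the penalties add up. In Example 2, the full penalty is needed. The amount of pessimism must therefore adapt to the instance.

## 4 An instance-optimal offline learning bound

Fix a sufficiently small universal constant $c_0$, and then a sufficiently large universal constant $C_0$. Set

$$
\theta=\frac{c_0}{\iota},\qquad m=\lceil160\iota\rceil,\qquad L=C_0\iota^4,\qquad n=\Big\lfloor\frac N{16(m+1)L}\Big\rfloor.\tag{2}
$$

We assume $n\ge1$, so $n\asymp N/\iota^5$. The pessimism levels are

$$
\Lambda=\{\theta2^{-k}:0\le k\le\lceil\log_2N\rceil\}\cup\{0\}.
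$$

**Algorithm 1 (Annealed pessimism).**

1. Let $\hat d(x)$ be the frequency of $x$ in the first $\lfloor N/2\rfloor$ episodes. Set $\hat q_x=\min\{1,1/(n\hat d(x))\}$.
2. For each $x$ with $\hat q_x<1$, take its first $(m+1)k_x$ outcomes in the remaining episodes, where $k_x=\lceil L/\hat q_x\rceil$. Split them into equal folds $i=0,\dots,m$, with empirical laws $\hat P^i_x$. If there are too few outcomes, return any policy.
3. For $g=r+V_{h+1}(s')$, define the backup
$$
(\mathcal T_{i,\lambda}V)(x)=-\hat q_x+(1-\hat q_x)\Big[\hat P^i_xg-\Big(\lambda\sqrt{\hat q_x}\operatorname{sd}_{\hat P^i_x}(g)-2\lambda^2\hat q_x\Big)_+\Big],
$$
which is $-1$ when $\hat q_x=1$. Let $\hat v_{i,\lambda}(\pi)$ be the value at $s_1$ obtained by evaluating $\pi$ with this backup.
4. For each $\lambda\in\Lambda$, run value iteration with $\mathcal T_{0,\lambda}$. Let $\hat\pi_\lambda$ be the greedy policy, with a fixed tie-breaking rule.
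5. Start with $\hat\pi_\theta$ as the incumbent and go through $\Lambda$ in decreasing order. Replace the incumbent $\pi$ by $\hat\pi_\lambda$ if $\hat v_{i,0}(\hat\pi_\lambda)>\hat v_{i,0}(\pi)$ for **every** $i=1,\dots,m$. Return the last incumbent $\hat\pi$.

The algorithm makes $O(\iota^2)$ dynamic programming passes.

**The complexity of an instance.** Let $M^q$ be the MDP in which playing $x$ fails with probability $q_x$ and otherwise follows $P_x$. Let $d_q^\pi(x)$ be the probability that $\pi$ plays $x$ in $M^q$ and does not fail there. Define

$$
\ell(\pi)=v^\star(M)-v^\pi(M^q),\qquad t^\pi(x)=d_q^\pi(x)\,\sigma_x\sqrt{q_x},\qquad I(\pi)=\sum_xt^\pi(x).
$$

If $F(\pi)$ is the failure probability of $\pi$ in $M^q$, then

$$
\operatorname{Reg}(\pi)+F(\pi)\le\ell(\pi)\le\operatorname{Reg}(\pi)+2F(\pi),\qquad \frac1N\le F(\pi)\le\sum_xd^\pi(x)q_x,\tag{3}
$$

because a failure costs $1$ plus the remaining reward. Thus $\ell$ is the regret plus a lower-order coverage term, and $I(\pi^\star)$ is the analogue of (1).

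Put $\ell_\lambda(\pi)=\ell(\pi)+\lambda I(\pi)$ and $\ell^\star_\lambda=\min_\pi\ell_\lambda(\pi)$. With independent uniform signs $\omega_x\in\{\pm1\}$, define

$$
\rho(\lambda)=2\ell^\star_\lambda-\ell^\star_{2\lambda},\qquad
b(\lambda)=\ell^\star_\lambda-\mathbb E\min_\pi\big\{\ell_\lambda(\pi)-\theta\langle t^\pi,\omega\rangle\big\},
$$

$$
\Phi_n=\min_{\lambda\in\Lambda}\{\rho(\lambda)+b(\lambda)\}.\tag{4}
$$

The term $\rho(\lambda)$ is the *price of pessimism*. If $\pi_\lambda$ minimizes $\ell_\lambda$, the identity $\ell=2\ell_\lambda-\ell_{2\lambda}$ gives $\ell(\pi_\lambda)\le\rho(\lambda)\le\ell(\pi_{2\lambda})$. Also $\rho(\lambda)\le\ell^\star_\lambda$.

The term $b(\lambda)\ge0$ is the *maximization bias*, or optimizer's curse (Smith and Winkler, 2006). It is the amount by which independent noise inflates the best penalized value. Noise common to all policies contributes to neither term.

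**Theorem 4.1 (Upper bound).** For every $M$ and $\mu$, with probability at least $1-\delta$, Algorithm 1 satisfies $\operatorname{Reg}(\hat\pi)\le5\Phi_n$.

**Theorem 4.2 (Lower bound at every instance).** For every $M$ and $\mu$,
$$\Phi_n\le\max\{16\,\mathfrak R_n(M,\mu),\ 4\eta_n\}.$$

The proofs are in Appendices B and C. Together they give the main result.

**Theorem 4.3 (Instance optimality).** For every $M$ and $\mu$, with probability at least $1-\delta$,

$$
\operatorname{Reg}(\hat\pi)\le\max\{80\,\mathfrak R_n(M,\mu),\ 20\,\eta_n\}.
$$

### 4.1 Local minimax optimality without coverage

By Proposition 2.2, the regret is at most $80\,\mathfrak M_n+20\eta_n$. The remainder involves the coverage of only one policy. It does not depend on a smallest occupancy, variance or gap, and individual pairs may have far fewer than $S$ samples.

### 4.2 The intrinsic bound and the minimax rate

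Since $\langle t^\pi,\omega\rangle\le I(\pi)$, we have $b(\theta)\le\ell^\star_\theta$. Hence, by (3),

$$
\Phi_n\le2\ell^\star_\theta\le2\min_\pi\Big\{\operatorname{Reg}(\pi)+\sum_xd^\pi(x)\big(\theta\sigma_x\sqrt{q_x}+2q_x\big)\Big\}.
$$

A prepended initial step adds the same coordinate to every $t^\pi$, so its variance term can be omitted.

For per-step rewards in $[0,1]$, taking $\pi=\pi^\star$ recovers (1) up to logarithms. When $\pi^\star$ is covered, the remainder is $\widetilde O(H^2/(N\bar d_m))$, compared with $\widetilde O(H^3/(N\bar d_m))$ in Yin and Wang (2021). The remainder is also $\widetilde O(H^2SC^\star/N)$. Cauchy–Schwarz and the law of total variance then give the minimax rate $\widetilde O(\sqrt{H^3SC^\star/N})$ of Li et al. (2024).

### 4.3 Gap-dependent rates

**Proposition 4.4.** Suppose every $(h,s)$ has a unique optimal action, and every other action has $V_h^\star(s)-Q_h^\star(s,a)\ge\Delta_{\min}$, where $0<\Delta_{\min}\le1$. Then

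$$\Phi_n\le\frac7{\Delta_{\min}}\sum_xd^{\pi^\star}(x)q_x.$$

For per-step rewards in $[0,1]$, the regret is therefore $\widetilde O(H^3SC^\star/(N\Delta_{\min}))$. When optimal actions are unique, this is the rate of Wang et al. (2022) without their coverage-dependent burn-in.

## 5 Towards stronger benchmarks

The next proposition shows that three other formulations of instance optimality cannot be met by any algorithm.

**Proposition 5.1.** For large $N$, every algorithm using $N$ episodes has each of the following.

1. Expected regret $\Omega(N^{-1/4})$ on some instance where $\eta_n$ and the two-point risk are both $\widetilde O(N^{-1/2})$. The two-point risk is the minimax regret against the hardest single alternative, as in Yin and Wang (2021) but without their $\sqrt n$ normalization.
2. Expected regret $\Omega(N^{-1/4})$ on some instance where $\eta_n+\mathfrak R_n^{=}=\widetilde O(N^{-1/2})$. Here $\mathfrak R_n^=$ is defined like $\mathfrak R_n$, but with $v^\star(M')=v^\star(M)$ required almost surely.
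3. Expected regret $\Omega(N^{-1/2})$ on some instance where $\mathfrak R_n=\widetilde O(N^{-1})$.

So one alternative at a time is too weak an adversary, neutrality cannot be imposed exactly, and $\eta_n$ cannot be removed from Theorem 4.3.

## 6 Sketch of the analysis

Both bounds rest on one linearization (Lemma A.2). If the backup at each $x$ is perturbed by about $z_x\sigma_x\sqrt{q_x}$, the loss of $\pi$ becomes $\ell(\pi)-\langle t^\pi,z\rangle$, with an error that is a small fraction of $\ell(\pi)$ itself. Poorly covered policies have large errors, but they also fail often in $M^q$ and so have large loss. This is why no coverage assumption is needed.

For the upper bound, let $\lambda$ attain (4). A small bias $b(\lambda)$ controls the noise in every comparison with the best penalized policy. It follows that $\hat\pi_\lambda$ is good and replaces any bad, more pessimistic incumbent. Later candidates can be very noisy, but a substantially worse policy is unlikely to win on every fold.

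For the lower bound, we tilt each $P_x$ by an independent random sign, which creates maximization bias. We then tilt every pair downward just enough to restore the optimal value on average. The data reveal little about the signs, so a learner pays for the downward tilt and recovers only part of the bias. The size of that tilt is a pessimism level at which (4) can be evaluated.

## 7 Discussion and conclusion

A single efficient algorithm matches, at every tabular instance, a benchmark that improves on both local minimax risk and the intrinsic bound. It does so by learning how much pessimism the instance requires.

The result has limits. The competitor receives a factor of order $\iota^5$ fewer episodes, and we have not optimized this factor. Like any local risk, $\mathfrak R_n$ reflects nearby instances, so the regret at $M$ itself can be smaller, as Proposition 4.4 may show. We do not know whether an efficient algorithm can match the benchmark that requires $v^\star(M')\le v^\star(M)$ almost surely. The proof also treats the steps separately, so it does not cover pooling data across steps or function approximation.

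# Appendix

## A Linearization with relative error

In this appendix, $q$ is any vector with entries in $[1/N,1]$, and $\ell$, $t^\pi$ and $F$ are defined from it. Inequality (3) still holds.

Fix a deterministic $\pi$. Write $\Sigma g$ for the sum of $g_x$ over the triples played in one episode of $\pi$ in $M^q$, including a triple at which failure occurs. Episodes start at $(1,s_1)$ unless we say "from every state". Then $F(\pi)=\mathbb E\Sigma q$ and $\sum_xd_q^\pi(x)g_x=\mathbb E\Sigma(1-q)g$. Let

$$
\Delta_x=V_h^\star(s)-Q^\star(x),\qquad c_x=\Delta_x+q_x(1+Q^\star(x))\ge q_x.
$$

The Bellman equation gives $\ell(\pi)=\mathbb E\Sigma c$. From every state, $\mathbb E\Sigma c\le2$ and $\mathbb E\Sigma q\le1$.

**Lemma A.1.**

1. If $g\ge0$ and $\mathbb E\Sigma g\le K$ from every state, then $\mathbb E(\Sigma g)^2\le2K\,\mathbb E\Sigma g$ from every state.
2. If $W_h(s)=u_x+(1-q_x)P_xW_{h+1}$ for all $x=(h,s,\pi_h(s))$, and $W$ vanishes at termination, then $\mathbb E\Sigma(1-q)\operatorname{Var}_P(W)\le\mathbb E(\Sigma u)^2$ from every state.
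3. From every state, $\mathbb E\Sigma(1-q)\sigma^2\le6$.

*Proof.* For part 1, use $(\sum_hg_h)^2\le2\sum_hg_h\sum_{j\ge h}g_j$ and condition on $s_h$. This argument also applies in $M$.

For part 2, $\Sigma u-W(\text{start})$ is the sum of the martingale differences $W_{h+1}(s_{h+1})-(1-q_x)P_xW_{h+1}$. Their conditional variances are at least $(1-q_x)\operatorname{Var}_{P_x}(W_{h+1})$.

For part 3, first run $\pi$ in $M$. The martingale differences $f_x-Q^\star(x)$ sum to $\Sigma r-V^\star(\text{start})+\Sigma\Delta$. Here $|\Sigma r-V^\star(\text{start})|\le1$, and part 1 gives $\mathbb E(\Sigma\Delta)^2\le2$. Hence $\mathbb E\Sigma\sigma^2\le6$. Failures only reduce occupancies. ∎

**Lemma A.2.** Let $\vartheta\le1/4$ and $\vartheta^2\iota\le1$. Let $V$ take values in $[-1,1]$ and vanish at termination. Put $W=V^\star-V$ and $\tau_x=\operatorname{sd}_{P_x}(W_{h+1})$. Suppose that, for all $x=(h,s,\pi_h(s))$,

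$$
V_h(s)=-q_x+(1-q_x)\big(P_x[r+V_{h+1}]+z_x\sigma_x\sqrt{q_x}\big)+e_x,\tag{5}
$$

where $|z_x|\le\vartheta$ and $|e_x|\le\vartheta\big((1-q_x)\tau_x\sqrt{q_x}+q_x\big)$. Then

$$
\big|v^\star-V_1(s_1)-\ell(\pi)+\langle t^\pi,z\rangle\big|\le C\vartheta\,\ell(\pi).
$$

*Proof.* The function $W$ satisfies the recursion of Lemma A.1(2) with $u=c-(1-q)z\sigma\sqrt q-e$. The quantity to be bounded is therefore $|\mathbb E\Sigma e|$.

Put $a=(1-q)(\sigma+\tau)\le2$, so that $|u|\le2c+\vartheta a\sqrt q$. Let $K$ be the maximum of $\mathbb E\Sigma a^2$ over starting states. By Cauchy–Schwarz, $\mathbb E\Sigma|u|\le4+\vartheta\sqrt K$ from every state. Lemma A.1 gives

$$
K\le12+4(4+\vartheta\sqrt K)^2\le140+K/2.
$$

Thus $K\le280$.

Cut the episode into blocks, closing a block as soon as its sum of $a^2$ exceeds $560$. By Markov's inequality, each block is closed with conditional probability at most $1/2$. Hence $\Pr(\Sigma a^2>564j)\le2^{-j}$. Take $j=\lceil3\iota\rceil$ and use $(\Sigma a^2)(\Sigma q)\le4H^2$ on the exceptional event. Since $F(\pi)\ge1/N$,

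$$
\mathbb E[(\Sigma a^2)(\Sigma q)]\le C\iota F(\pi)+4N^{-2}\le C\iota\,\ell(\pi).
$$

Applying Cauchy–Schwarz along each path now yields

$$
\mathbb E\Sigma(1-q)\tau^2\le\mathbb E(\Sigma u)^2\le8\,\mathbb E(\Sigma c)^2+2\vartheta^2\,\mathbb E[(\Sigma a^2)(\Sigma q)]\le C\ell(\pi).
$$

Finally, $|\mathbb E\Sigma e|\le\vartheta\big(\sqrt{C\ell(\pi)F(\pi)}+F(\pi)\big)\le C\vartheta\,\ell(\pi)$. ∎

## B Proof of Theorem 4.1

Fix $\lambda\in\Lambda$ attaining (4), and write $\varepsilon=\Phi_n>0$. Let $\pi^\circ$ minimize $\ell_\lambda$, and put $G(\pi)=\ell_\lambda(\pi)-\ell^\star_\lambda\ge0$. From $\ell=2\ell_\lambda-\ell_{2\lambda}$,

$$
\ell(\pi)\le\rho(\lambda)+2G(\pi)\le\varepsilon+2G(\pi)\qquad\text{for all }\pi.\tag{6}
$$

Call an event *likely* if it fails with probability at most $e^{-10\iota}$. We use at most $CHSAN^2$ likely events, so all of them hold with probability at least $1-\delta$.

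Let $\beta=C_1\sqrt{\iota/L}$, where the universal constant $C_1$ is large enough for the concentration bounds below. By choosing $C_0$ large, we can make $\beta\sqrt\iota/\theta$ smaller than any given constant. In particular $\beta\le\theta$.

### B.1 Counts and monotonicity

By Bernstein's inequality, it is likely that $|n\hat d(x)-n_x|\le\beta\sqrt{\max\{n_x,1\}}$. Then $|1/\hat q_x-1/q_x|\le\beta/\sqrt{q_x}$, and so

$$
\hat q_x\le2q_x,\qquad|\hat q_x-q_x|\le2\beta q_x^{3/2},\qquad|\sqrt{\hat q_x}-\sqrt{q_x}|\le2\beta q_x.\tag{7}
$$

Condition from now on on a first half of the data for which these bounds hold.

If $\hat q_x<1$, then $n_x\ge1/2$ and $L/(2q_x)\le k_x\le4Ln_x$. Thus $(m+1)k_x\le Nd^\mu(x)/4$. By the Chernoff bound, it is likely that the second half contains enough visits to $x$.

Generate the second half by giving each $x$ an independent i.i.d. sequence with law $P_x$ and reading its next entry at each visit. Define the folds from the initial entries of these sequences. They are independent across $x$ and $i$, and they coincide with the algorithm's folds whenever there are enough visits.

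For $a\ge0$, the map $g\mapsto\hat Pg-(a\operatorname{sd}_{\hat P}(g)-2a^2)_+$ fixes constants. It is also nondecreasing on $[-1,1]$-valued functions. Indeed, where the penalty is positive we have $\operatorname{sd}_{\hat P}(g)>2a$, and the derivative in $g(y)$ is

$$
\hat P(y)\Big(1-\frac{a\,(g(y)-\hat Pg)}{\operatorname{sd}_{\hat P}(g)}\Big)\ge0.
$$

By backward induction, every computed value lies between $-1$ and the largest possible remaining return. So $g\in[-1,1]$ throughout, and monotonicity gives

$$
\hat v_{0,u}(\hat\pi_u)\ge\hat v_{0,u}(\pi^\circ)\qquad(u\in\Lambda).\tag{8}
$$

### B.2 Expansion of the empirical values

For $\hat q_x<1$, let $\xi_x^i=(\hat P_x^i-P_x)f_x$. It is likely that $|\xi_x^i|\le\beta(\sigma_x\sqrt{q_x}+q_x)$. Clip $\xi_x^i$ to $\pm\beta\sigma_x\sqrt{q_x}$, subtract the mean of the clipped variable, and write the result as $\zeta_x^i\sigma_x\sqrt{q_x}$. Set $\zeta_x^i=0$ if $\sigma_x=0$ or $\hat q_x=1$.

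The coordinates of $\zeta^i$ are independent, centered and bounded by $2\beta$. The subtracted mean has absolute value at most $\beta q_x+e^{-10\iota}\le2\beta q_x$. Hence, on the likely event,

$$
|\xi_x^i-\zeta_x^i\sigma_x\sqrt{q_x}|\le3\beta q_x.\tag{9}
$$

**Lemma B.1.** On an intersection of likely events,

$$
\big|v^\star-\hat v_{i,u}(\pi)-\ell_u(\pi)+\langle t^\pi,\zeta^i\rangle\big|\le\ell(\pi)/20\tag{10}
$$

in both of the following cases:

- $i=0$, $u\in\Lambda$ and $\pi\in\{\pi^\circ,\hat\pi_u\}$;
- $i\ge1$, $u=0$ and $\pi$ is any of the algorithm's candidates.

*Proof.* Let $V$ be the corresponding value function, and put $W=V^\star-V$ and $g=r+V_{h+1}=f_x-W_{h+1}$. In both cases, $V_{h+1}$ is independent of the step-$h$ samples of fold $i$. For $\hat q_x<1$, Lemma E.1 shows that it is likely that

$$
|(\hat P_x^i-P_x)W_{h+1}|\le\beta(\tau_x\sqrt{q_x}+q_x),\qquad
|\operatorname{sd}_{\hat P^i_x}(g)-\sigma_x|\le\tau_x+\beta\sqrt{q_x}.
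$$

Together with (7), this shows that the penalty differs from $u\sigma_x\sqrt{q_x}$ by at most $\theta\tau_x\sqrt{q_x}+C\theta q_x$. Replacing $\hat q_x$ by $q_x$ outside the bracket of the backup costs at most $4\beta q_x$. With (9), we obtain (5) for $z_x=\zeta_x^i-u$ and $\vartheta=C\theta$.

If $\hat q_x=1$, then $1-q_x\le2\beta q_x$, so (5) holds there as well. Lemma A.2 gives (10) when $c_0$ is small. ∎

### B.3 Two properties of the noise

**Lemma B.2.** For each fold $i$, it is likely that

$$
|\langle t^\pi-t^{\pi^\circ},\zeta^i\rangle|\le(\varepsilon+G(\pi))/20\qquad\text{for all }\pi.\tag{11}
$$

*Proof.* Let $\alpha_\pi=\varepsilon/(\varepsilon+G(\pi))$, and define the seminorm $\|z\|=\max_\pi\alpha_\pi|\langle t^\pi-t^{\pi^\circ},z\rangle|$. The variable

$$
X=\max_\pi\{\theta\langle t^\pi-t^{\pi^\circ},\omega\rangle-G(\pi)\}
$$

is nonnegative and has mean $b(\lambda)\le\varepsilon$. For every $\pi$, we have $\theta\alpha_\pi\langle t^\pi-t^{\pi^\circ},\omega\rangle\le X+\varepsilon$. Applying this to $\omega$ and $-\omega$ gives $\mathbb E\|\omega\|\le4\varepsilon/\theta$.

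By Lemma E.2, $(\mathbb E\|\zeta^i\|^p)^{1/p}\le C\beta\sqrt p\,\varepsilon/\theta$. Markov's inequality with $p=10\iota$ shows that it is likely that $\|\zeta^i\|\le C\beta\sqrt\iota\,\varepsilon/\theta\le\varepsilon/20$. ∎

**Lemma B.3.** For each ordered pair of candidates $\pi,\pi'$, on a likely event together with (9), some fold $i\ge1$ satisfies

$$
\langle t^{\pi'}-t^\pi,\zeta^i\rangle\le(\ell(\pi)+\ell(\pi'))/20.\tag{12}
$$

*Proof.* Condition on fold $0$, and write $D=\ell(\pi)+\ell(\pi')$. The variables

$$
Y_i=\sum_{x:\hat q_x<1}\big(d_q^{\pi'}(x)-d_q^\pi(x)\big)\xi^i_x,\qquad i=1,\dots,m,
$$

are independent. Each is a sum of independent centered terms, one per sample. These terms are bounded by $2D/L$, because $k_x\ge L/(2q_x)$ and $\sum_xd^\pi_q(x)q_x\le\ell(\pi)$.

By Lemma E.3, $\Pr(Y_i\le4D/L)\ge1/16$. Since $(15/16)^m\le e^{-10\iota}$, it is likely that this happens for some $i$. For that fold, (9) bounds the left side of (12) by $(4/L+3\beta)D\le D/20$. ∎

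### B.4 Completing the proof

**Step 1: the candidates down to level $\lambda$.** Let $u\ge\lambda$ be in $\Lambda$. Combining (8), (10), (11) and (6) gives

$$
G(\hat\pi_u)+(u-\lambda)\big(I(\hat\pi_u)-I(\pi^\circ)\big)=\ell_u(\hat\pi_u)-\ell_u(\pi^\circ)\le\tfrac3{20}\big(\varepsilon+G(\hat\pi_u)\big).
$$

If the second term on the left is nonnegative, then $G(\hat\pi_u)\le\varepsilon$. Otherwise $I(\hat\pi_u)<I(\pi^\circ)$, and the definition of $G$ gives $G(\hat\pi_u)\le\ell(\hat\pi_u)$. Using (6) for the last inequality, we conclude that

$$
G(\hat\pi_u)\le\varepsilon+\ell(\hat\pi_u),\qquad G(\hat\pi_\lambda)\le\varepsilon,\qquad\ell(\hat\pi_\lambda)\le3\varepsilon.\tag{13}
$$

**Step 2: the incumbent after level $\lambda$.** Call this policy $\pi$. If $\pi\ne\hat\pi_\lambda$, then $\pi=\hat\pi_u$ for some $u>\lambda$, and some fold has $\hat v_{i,0}(\pi)\ge\hat v_{i,0}(\hat\pi_\lambda)$. By (10), (11) and (13),

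$$
\ell(\pi)-\ell(\hat\pi_\lambda)\le\frac{\ell(\pi)+\ell(\hat\pi_\lambda)+2\varepsilon+G(\pi)+G(\hat\pi_\lambda)}{20}\le\frac{2\ell(\pi)+7\varepsilon}{20}.
$$

So $\ell(\pi)\le4\varepsilon$. This also holds if $\pi=\hat\pi_\lambda$.

**Step 3: later replacements.** Winning on every fold is transitive, so $\hat v_{i,0}(\hat\pi)\ge\hat v_{i,0}(\pi)$ for all $i\ge1$. On the fold supplied by Lemma B.3, inequality (10) gives

$$\ell(\hat\pi)-\ell(\pi)\le\big(\ell(\hat\pi)+\ell(\pi)\big)/10.$$

Therefore $\operatorname{Reg}(\hat\pi)\le\ell(\hat\pi)\le\frac{11}9\cdot4\varepsilon\le5\varepsilon$. ∎

## C Proof of Theorem 4.2

### C.1 The local instances

Call $x$ *active* if $\sigma_x\ge\sqrt{q_x}$. Since $\sigma_x\le1/2$, an active triple has $n_x=1/q_x\ge4$. Put

$$\phi_x=\sqrt{q_x}\,(f_x-P_xf_x)/\sigma_x$$

for active $x$, and $\phi_x=0$ otherwise. Then $|\phi_x|\le1$, $P_x\phi_x=0$ and $P_x\phi_x^2\le q_x$.

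For $\|z\|_\infty\le4\theta$, let $M_z$ be the MDP in which $x$ fails with probability $q_x$ and otherwise draws its outcome from $(1+z_x\phi_x)P_x$. Since $\sqrt{1+y}\ge1+y/2-y^2/2$ for $y\ge-1$, the Hellinger affinity with $P_x$ is at least

$$\sqrt{1-q_x}\,(1-q_x/2)\ge1-q_x.$$

So $M_z\in\mathcal N_n$.

The value function of $\pi$ in $M_z$ satisfies (5) with $\vartheta=4\theta$:

- For active $x$, we have $P_x[\phi_xf_x]=\sigma_x\sqrt{q_x}$ and $e_x=-(1-q_x)z_xP_x[\phi_xW_{h+1}]$, where $|P_x[\phi_xW_{h+1}]|\le\tau_x\sqrt{q_x}$.
- For inactive $x$, we have $e_x=-(1-q_x)z_x\sigma_x\sqrt{q_x}$, so $|e_x|\le4\theta q_x$.

Lemma A.2 therefore gives, for all $\pi$ and all such $z$,

$$
\big|v^\pi(M_z)-v^\star+\ell(\pi)-\langle t^\pi,z\rangle\big|\le\ell(\pi)/20.\tag{14}
$$

### C.2 Making the prior value-neutral

For $\lambda\in[0,2\theta]$, take $z_x=2\theta\omega_x-\lambda$ and set $\Psi(\lambda)=\mathbb E\,v^\star(M_z)-v^\star$. This function is continuous, and $\Psi(2\theta)<0$ by (14).

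If $\Psi(0)\le0$, choose $\lambda=0$. Otherwise choose $\lambda>0$ with $\Psi(\lambda)=0$. In both cases, (14) implies

$$
\mathbb E\max_\pi\Big\{2\theta\langle t^\pi,\omega\rangle-\lambda I(\pi)-\tfrac{21}{20}\ell(\pi)\Big\}\le0.\tag{15}
$$

Dividing by two and using $\ell,I\ge0$ shows that $b(u)\le\ell_u^\star$ for every $u\ge\lambda/2$. Thus $\Phi_n\le2\ell^\star_u$ for every such $u\in\Lambda$.

If $\lambda=0$, this gives $\Phi_n\le2\ell_0^\star\le4\eta_n$, and we are done.

Suppose $\lambda>0$, and let $u$ be the smallest level in $\Lambda$ with $u\ge\lambda/2$. Either $u\le\lambda$ or $u\le1/N$. Since $I(\pi)\le\sqrt N\,\ell(\pi)$, both alternatives give $\ell_u^\star\le2\ell_\lambda^\star$. Hence

$$\Phi_n\le4\ell^\star_\lambda.$$

The law of $M_z$ is value-neutral. It remains to show that every algorithm has Bayes regret at least $\ell^\star_\lambda/4$ under it.

### C.3 The data reveal little about the signs

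The tilts change the occupancy of $\mu$, so we first bound the visit counts. The likelihood ratio of a nonfailing step is $w_x=(1-q_x)(1+z_x\phi_x)$. With $p=\iota>1$, we have $p|z_x|\le4c_0\le1$, and therefore

$$
P_xw_x^p\le e^{-pq_x}P_xe^{pz_x\phi_x}\le e^{-pq_x}(1+q_x)\le1.
$$

By iterated conditioning, the product of these ratios up to any step has $p$-th moment at most $1$ under $(M,\mu)$. Hölder's inequality then bounds the probability that $\mu$ plays $x$ in $M_z$ by $d^\mu(x)^{1-1/p}$.

For active $x$, we have $d^\mu(x)\ge1/n\ge e^{-\iota}$, so this probability is at most $e\,d^\mu(x)$. By the Chernoff bound, the $n$ episodes visit $x$ more than $T_x=\lceil20\iota n_x\rceil$ times with probability at most $e^{-10\iota}$.

Give the learner $T_x$ independent samples from $(1+z_x\phi_x)P_x$ for each active $x$. The failure probabilities, the inactive transitions and $\mu$ do not depend on $\omega$. So the learner can simulate its original data, except on an event of probability at most $HSAe^{-10\iota}$.

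In this new experiment, the posterior means $\bar\omega_x$ of the signs are independent and centered. They vanish for inactive $x$. For active $x$, we have $\bar\omega_x=\tanh(Z_x/2)$, where $Z_x$ is the sum over the $T_x$ samples of

$$
\log\frac{1+(2\theta-\lambda)\phi_x}{1+(-2\theta-\lambda)\phi_x}.
$$

Each term is at most $8\theta|\phi_x|$ in absolute value, so its second moment is at most $C\theta^2q_x$ under either sign. Its mean is, up to sign, a Kullback–Leibler divergence. This is at most the corresponding $\chi^2$ divergence, and hence at most $C\theta^2q_x$.

Since $T_xq_x\le C\iota$, Bernstein's inequality gives $|Z_x|\le C\theta\iota\le1/2$ with probability at least $1-e^{-10\iota}$. On this event, $|\bar\omega_x|\le1/4$.

### C.4 The Bayes regret

Clip $\bar\omega_x$ to $\pm1/4$ and recenter it. The resulting variables are independent, centered and bounded by $1/2$. Each differs from $\bar\omega_x$ by at most $2e^{-10\iota}$ in $L^1$.

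A randomized Markov policy is a mixture of deterministic ones, with weights that do not depend on the MDP. So (14) and Lemma E.2(1) give, for every algorithm,

$$
\begin{aligned}
\mathbb E\,v^{\hat\pi}(M_z)-v^\star
&\le\mathbb E\max_\pi\Big\{2\theta\langle t^\pi,\bar\omega\rangle-\lambda I(\pi)-\tfrac{19}{20}\ell(\pi)\Big\}+CN^{-10}\\
&\le\mathbb E\max_\pi\Big\{\theta\langle t^\pi,\omega\rangle-\lambda I(\pi)-\tfrac{19}{20}\ell(\pi)\Big\}+CN^{-10}.
\end{aligned}
$$

The last expression in braces equals half the one in (15), minus

$$\tfrac12\lambda I(\pi)+\tfrac{17}{40}\ell(\pi)\ge\tfrac25\ell^\star_\lambda.$$

By (15) and value-neutrality, the Bayes regret is at least $\frac25\ell_\lambda^\star-CN^{-10}$. This is at least $\ell^\star_\lambda/4$, because $\ell^\star_\lambda\ge1/N$ and $N\ge C_0$. Hence $\Phi_n\le16\,\mathfrak R_n$. ∎

## D Remaining proofs

### D.1 Proposition 2.2, part 2

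By value-neutrality, the algorithm that always returns $\pi$ has Bayes regret $\mathbb E_\nu[v^\star(M)-v^\pi(M')]$. We bound the integrand for each $M'\in\mathcal N_n$.

Let $q'_x=\min\{1,q_x/\theta^2\}$, and add failures with probabilities $q'_x$ to $M'$. This can only lower the value of $\pi$. Let $V$ be the resulting value function, and put $g=r+V_{h+1}$.

For densities $p$ and $p'$, write $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ and integrate against $g-P_xg$. When $q'_x<1$, Cauchy–Schwarz gives

$$
|(P'_x-P_x)g|\le3\theta\sqrt{q'_x}\,(\sigma_x+\tau_x)+C\theta^2q'_x.
$$

So (5) holds with $q'$ in place of $q$ and with $\vartheta=C\theta$. Lemma A.2 and (3) yield

$$
v^\star(M)-v^\pi(M')\le2\operatorname{Reg}(\pi)+\sum_xd^\pi(x)\big(4q'_x+C\theta\sigma_x\sqrt{q'_x}\big).
$$

The claim follows from $\theta\sqrt{q'_x}\le\sqrt{q_x}$ and $q'_x\le C\iota^2q_x$. ∎

### D.2 Proposition 3.1

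**Example 1.** With probability tending to one, each second-step state has at most $\sqrt N$ visits and empirical standard deviation at least $1/4$. For $c\ge1$, each such state is penalized by at least $N^{-1/4}/4=2\Delta$. The empirical return of the risky action is $1/2+\widetilde O(N^{-1/2})$, while the safe action is penalized by $\widetilde O(1/N)$. So the safe action is chosen, with regret $\Delta$.

The bound (1) is of order $N^{-1/4}$, and $\eta_n=O(\sqrt N/n)$. Comparing the average returns of the two actions has regret $O(n^{-1/2})$ on every neighbor. Thus $\mathfrak R_n\le\mathfrak M_n=O(n^{-1/2})$.

**Example 2.** By the central limit theorem, the empirical mean of the risky action exceeds $1/2+2N^{-1/4}$ with probability bounded away from zero. For $c\le1$, its penalty is at most $N^{-1/4}$ with probability tending to one. So it is chosen with probability $\Omega(1)$.

Proposition 2.2(2), applied to the safe action, gives $\mathfrak R_n=\widetilde O(1/N)$. Also $\eta_n=O(1/n)$.

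Let the *twin* of Example 2 be the instance whose risky action has mean $1/2+\Delta$. It lies in $\mathcal N_n$. The Kullback–Leibler divergence between the two laws of $N$ episodes is at most $9\sqrt N\Delta^2=9/64$. By Le Cam's method, every algorithm has regret $\Omega(\Delta)$ on one of the two instances. Hence $\mathfrak M_n=\Omega(\Delta)$. ∎

### D.3 Proposition 4.4

Fix $z$ with entries in $[0,2\theta]$. The cost $\ell(\pi)+\langle t^\pi,z\rangle$ is an expected sum of nonnegative step costs in $M^q$. Couple $\pi$ with $\pi^\star$ until the first state at which they disagree. From that state, $\pi$ pays at least $\Delta_{\min}$.

Let $F'$ be the failure probability of $\pi^\star$ from that state. By Lemma A.1(3), $\pi^\star$ pays at most

$$2F'+2\theta\sqrt{6F'}\le3\sqrt{F'}.$$

Now $3\sqrt{F'}-\Delta_{\min}\le9F'/(4\Delta_{\min})$. The expectation of $F'$, taken as zero if there is no disagreement, is at most $F(\pi^\star)$. So $\pi^\star$ minimizes the cost to within $\gamma=9F(\pi^\star)/(4\Delta_{\min})$, for every such $z$.

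Taking $z_x=\theta(1-\omega_x)$ and averaging gives $b(\theta)\le\gamma$. Taking $z_x=2\theta$ gives

$$\rho(\theta)\le\ell(\pi^\star)+\gamma\le2F(\pi^\star)+\gamma.$$

Add the two bounds and use (3). ∎

### D.4 Proposition 5.1

**Part 1.** The first step leads uniformly to one of $\lceil\sqrt N\rceil$ states. Each state has two Bernoulli actions with means $1/2\pm\Delta$, in unknown order, where $\Delta=N^{-1/4}/8$. The behavior policy is uniform, so $\eta_n=O(\sqrt N/n)$.

Reversing the order at one state changes the law of the data by a Kullback–Leibler divergence of at most $9/64$. By Assouad's lemma, every algorithm has regret $\Omega(\Delta)$ for some choice of orders.

Fix these orders and any single alternative $(M',\mu')$. Let $a$ be the Hellinger distance between the two one-episode laws. The first transitions differ by $O(a)$ in total variation. The second-step outcome laws also differ by $O(a)$ on average under $(M,\mu)$. Since $\mu$ is uniform, $|v^\pi(M)-v^\pi(M')|\le Ca$ for all $\pi$.

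The likelihood-ratio test errs with probability at most $e^{-na^2}$. Returning an optimal policy for the selected model thus has regret at most $2Cae^{-na^2}=O(n^{-1/2})$ under either hypothesis.

**Part 2.** Use Example 2 and its twin. Both have $\eta_n=\widetilde O(N^{-1/2})$, and every algorithm has regret $\Omega(N^{-1/4})$ on one of them.

In every neighbor, the safe action has mean $1/2+O(1/n)$. If $v^\star(M')=1/2$, the safe action has regret $O(1/n)$. If $v^\star(M')=1/2+\Delta$, the risky action is optimal. So $\mathfrak R_n^==O(1/n)$ for both instances.

**Part 3.** Let $\gamma=N^{-1/2}/8$. The safe action pays $1-\gamma$, and $\mu$ takes the risky action with probability $N^{-1/2}$. The risky action pays $1$ in $M_1$ and a Bernoulli$(1-2\gamma)$ reward in $M_2$. The two laws of the data are within $1/4$ in total variation, so every algorithm has regret $\Omega(\gamma)$ on one of them.

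Proposition 2.2(2) gives $\mathfrak R_n(M_2,\mu)=\widetilde O(1/N)$. At $M_1$, value-neutrality forces $v^\star(M')=1$ almost surely. The safe action has mean below $1$ in every neighbor, so the risky action is optimal and $\mathfrak R_n(M_1,\mu)=0$. ∎

## E Assisting lemmas

**Lemma E.1** (Bernstein's inequality; Maurer and Pontil, 2009, Theorem 10). Let $\hat P$ be the empirical law of $k\ge2$ independent samples from $P$, and let $g$ be a fixed function with $|g|\le2$. For $p\ge1$, with probability at least $1-e^{-p}$,

$$
|(\hat P-P)g|\le C\big(\operatorname{sd}_P(g)\sqrt{p/k}+p/k\big),\qquad
|\operatorname{sd}_{\hat P}(g)-\operatorname{sd}_P(g)|\le C\sqrt{p/k}.
$$

**Lemma E.2.** Let $\omega$ be a vector of independent uniform signs.

1. If $\zeta$ has independent centered coordinates bounded by $a$, then $\mathbb E\psi(\zeta)\le\mathbb E\psi(a\omega)$ for every convex $\psi$.
2. For every seminorm and every $p\ge1$, $(\mathbb E\|\omega\|^p)^{1/p}\le C\sqrt p\,\mathbb E\|\omega\|$.

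Part 1 follows by bounding $\psi$ by its chord on $[-a,a]$, one coordinate at a time. Part 2 is the Kahane–Khintchine inequality (Ledoux and Talagrand, 1991, Section 4.3).

**Lemma E.3.** If $Y$ is a finite sum of independent centered variables, each bounded by $a>0$ in absolute value, then $\Pr(Y\le2a)\ge1/16$.

*Proof.* Let $v=\mathbb EY^2$. If $v\le a^2$, use Chebyshev's inequality. Otherwise $\mathbb EY^4\le3v^2+a^2v\le4v^2$, and Hölder's inequality gives $\mathbb E|Y|\ge\sqrt v/2$. Since $Y$ is centered,

$$
\sqrt v/4\le\mathbb E\max\{-Y,0\}\le\sqrt{v\Pr(Y<0)}.
$$

Hence $\Pr(Y<0)\ge1/16$. ∎
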